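# A threshold for the genericity of the Reduction Ansatz in polynomial semi-infinite programming

Claude

*Autonomous unpublished manuscript*

**Abstract** The Reduction Ansatz, a standard hypothesis for Newton methods in semi-infinite programming, is generic among smooth problems. We ask when it is generic among polynomial problems whose constraint has degree $d$ in the index variable and whose objective has any fixed degree of at least two. The index set is assumed to be compact and to be given by polynomial inequalities with linearly independent active gradients. We show that there is a threshold $\nu$ for the number $n$ of decision variables. For $n<\nu$ the Reduction Ansatz holds at all Karush-Kuhn-Tucker points of almost every problem. For $n\ge\nu$ it fails at a local minimizer on an open set of problems. As $d\to\infty$, the threshold lies between $(1-o(1))\Delta d^k/(k+1)!$ and $(1+o(1))\Delta d^k/k!$, where $k$ is the least positive dimension of a face of the index set and $\Delta$ is the least degree of such a face. We find $\nu$ exactly for simple polytopes and, for large $d$, for index sets with an edge and for the three-dimensional ball. The positive result extends to generalized semi-infinite programs with analytic data and index sets of the same kind and of bounded degree. There, a generic linear term in the objective and a generic polynomial of degree $O(n^{1/k})$ in the constraint make all Karush-Kuhn-Tucker points nondegenerate, so that the semismooth Newton method converges to them locally quadratically.

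**Keywords** Semi-infinite optimization · Reduction Ansatz · Genericity · Nonnegative polynomials · Semismooth Newton method · CD-regularity

**AMS subject classifications** 90C34 · 90C31 · 90C23 · 14P10 · 49M15

## 1 Introduction

We are concerned with the regularity of Karush-Kuhn-Tucker (KKT) points of problems

$$GSIP:\qquad \text{minimize } f(x)\quad\text{subject to}\quad x\in M,$$

where

$$M=\{x\in U\mid g(x,y)\le 0\ \text{ for all } y\in Y(x)\},\qquad Y(x)=\{y\in\mathbb R^m\mid v_j(x,y)\le0,\ j\in Q\},$$

$U\subset\mathbb R^n$ is open and $Q=\{1,\dots,q\}$. In a standard problem (*SIP*) the functions $v_j$ do not depend on $x$. We write $\mathcal P_d$ for the real polynomials in $y$ of degree at most $d$. A set $\{y\mid v_j(y)\le 0,\ j\in Q\}$ is called a *regular index set* if it is nonempty and compact, the $v_j$ are polynomials, and the gradients of the active $v_j$ are linearly independent at each of its points.

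The Reduction Ansatz requires all active indices to be nondegenerate maximizers of $g(x,\cdot)$. It turns *GSIP* locally into a smooth finite problem [11], and it is used to prove fast local convergence [16,19]. In particular, Stein and Tezel [19], building on [15], show that the semismooth Newton method for the combined upper and lower level KKT system converges quadratically under the Reduction Ansatz and strong stability. In [20] they dispense with lower level strict complementarity. In [19, Remark 4.4] they argue that their hypothesis can be expected in applications because it is generic [8,18].

These genericity theorems allow arbitrary smooth perturbations. Many models, however, including all test problems in [19], are polynomial of low degree in $y$. For finite polynomial programs, nondegeneracy remains generic when the degrees are fixed [13]. For semi-infinite programs this cannot always be true. An eigenvalue constraint is a semi-infinite constraint of degree two, and multiple extreme eigenvalues, which give a continuum of active indices, are typical at minimizers [14]. Guo and Sun [9] note that even for generic polynomial data it is unclear whether an exchange method that extracts finitely many lower level solutions will succeed. The semialgebraic genericity theory of [3,7] provides an active manifold at each solution, but does not describe the active indices.

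The aim of this article is to determine how far genericity reaches in fixed degree. For a regular index set $Y$ we show that there is a number $\nu(Y,d)$ such that, in the polynomial classes of Sect. 3.3, the Reduction Ansatz is generic for $n<\nu(Y,d)$ and fails on an open set of problems for $n\ge\nu(Y,d)$. Elementary interpolation gives only $\nu(Y,d)>d$. Our main result is

$$\frac{\Delta\,d^k}{(k+1)!}-O(d^{k-1})\ \le\ \nu(Y,d)\ \le\ \frac{\Delta\,d^k}{k!}+O(d^{k-1}),\tag{1}$$

where $k$ is the least positive dimension of a face of $Y$ and $\Delta$ is the least degree of a $k$-dimensional face. Thus the geometry of the index set decides. On a box the threshold is $d+1$, whereas on a ball in $\mathbb R^m$, $m\ge2$, it has order $d^{m-1}$. For the ball in $\mathbb R^3$ and $d\ge24$ it equals $(d+1)^2$ for odd $d$ and $(d+1)^2-(d/2+1)^2$ for even $d$.

The lower bound does not require the unperturbed problem to be polynomial. Consider any *GSIP* with analytic data and locally bounded, regular index sets of bounded degree. After adding a generic linear function to $f$ and a generic polynomial in $y$ of degree $O(n^{1/k})$ to $g$, all KKT points are nondegenerate in both levels. By (1), this order is optimal. Convexity of the lower level is not assumed.

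Asymptotically, the lower bound in (1) is the point where $n$ double zeros on a $k$-dimensional face impose as many conditions as there are coefficients. For points in general position, counts of this kind are the subject of the Alexander–Hirschowitz theorem [1] and of the theory of defective varieties [2,4]. Those results do not apply here, since active indices need not be in general position, or even finite in number. From that theory we borrow Terracini's idea of differentiating a family of functions along with its moving double zeros. The main new step, Proposition 4.3, combines this idea with nonnegativity and a spectral argument to remove active indices one at a time.

Section 2 collects preliminaries. Section 3 translates genericity into a question about certain manifolds of nonnegative functions. Section 4 states and proves the main results, and Sect. 5 computes thresholds for particular index sets. Section 6 contains final remarks, and an appendix supplies the facts from algebraic geometry that we use.

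## 2 Preliminaries

Throughout, $d\ge1$, and we make the following assumption.

**Assumption 2.1** The function $f$ is real analytic on $U$, and $g$ and the $v_j$ are real analytic on $U\times\mathbb R^m$. The mapping $Y$ is locally bounded, and each $Y(x)$ is a regular index set with $v_j(x,\cdot)\in\mathcal P_\delta$, $j\in Q$.

### 2.1 The Reduction Ansatz and the semismooth Newton method

For $x\in M$ let $Y_0(x)=\{y\in Y(x)\mid g(x,y)=0\}$. Each $y\in Y_0(x)$ maximizes $g(x,\cdot)$ over $Y(x)$ and has a unique multiplier $\gamma\ge0$ for the Lagrangian $\mathcal L=g-\sum_j\gamma_jv_j$. It is *nondegenerate* if $\gamma_j>0$ for all active $j$ and $\nabla^2_y\mathcal L$ is negative definite on the tangent space of the active constraints.

The *Reduction Ansatz* holds at $x$ if all $y\in Y_0(x)$ are nondegenerate. Then $Y_0(x)=\{y^1,\dots,y^p\}$ is finite, and the $y^i$ extend to locally unique smooth local maximizers $y^i(\cdot)$. Near $x$ the set $M$ is described by the constraints $\varphi_i=g(\cdot,y^i(\cdot))\le0$, and $\nabla\varphi_i(x)=\nabla_x\mathcal L(x,y^i,\gamma^i)$ [11].

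A point $x\in M$ is a *KKT point* if

$$\nabla f(x)+\sum_{i=1}^p\mu_i\nabla_x\mathcal L(x,y^i,\gamma^i)=0\tag{2}$$

for some $y^i\in Y_0(x)$ and $\mu_i\ge0$. By Carathéodory's theorem one can take $p\le n$. A KKT point is *nondegenerate* if the Reduction Ansatz holds, the $\nabla\varphi_i(x)$ are linearly independent, all their multipliers are positive, and the Hessian of $f+\sum_i\mu_i\varphi_i$ is a nonsingular form on the common kernel of the $D\varphi_i(x)$.

The method of [19] seeks a zero $z=(x,\mu,y,\gamma)$ of

$$T(z)=\begin{pmatrix}\nabla f(x)+\sum_i\mu_i\nabla_x\mathcal L(x,y^i,\gamma^i)\\ \psi(\mu_i,-g(x,y^i))\\ \nabla_y\mathcal L(x,y^i,\gamma^i)\\ \psi(\gamma^i_j,-v_j(x,y^i))\end{pmatrix}_{i\le p,\ j\in Q},$$

where $\psi$ is the Fischer-Burmeister function or the min function. The map $T$ is *CD-regular* at $z$ if its Clarke Jacobian at $z$ contains only nonsingular matrices.

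**Theorem 2.2** ([19]) *Let $z$ consist of a nondegenerate KKT point, its active indices and their multipliers. Then $T$ is smooth near $z$ and CD-regular at $z$, and the semismooth Newton method converges locally q-quadratically to $z$.*

This is Case 1 of the proof of [19, Theorem 4.2]. The Schur complement computation given there does not use convexity of the lower level, and in the upper level it needs only the nonsingularity of the bordered Hessian.

### 2.2 Strata and faces

Let $Y$ be a regular index set with $v_j\in\mathcal P_\delta$. For $J\subset Q$, the *stratum* $Y_J$ consists of the points of $Y$ at which exactly the constraints in $J$ are active. If nonempty, it is a manifold of dimension $m-|J|$.

A point $y\in Y_J$ is a smooth point of the complex variety $\{v_j=0,\ j\in J\}$, so it lies on exactly one irreducible component $X$. We call $X$ the *face* of $y$, and also a face of $Y$. The set $X\cap Y_J$ is Zariski dense in $X$. The Hilbert function $H_X(r)=\dim(\mathcal P_r|_X)$ of a face of dimension $l\ge1$ satisfies

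$$H_X(r)=\frac{\deg X}{l!}\,r^l+O(r^{l-1}),\qquad H_X(r)\ge\binom{r+l}{l}.\tag{3}$$

By Bézout's inequality, the degrees of all faces sum to at most $b=2^q\delta^m$. Each face $X$ is the common zero set of polynomials of degree at most $\deg X$ [10], and these can be taken real.

If $y\in Y_J$ lies on a face belonging to $\tilde J$, then $\tilde J\subset J$. Hence every face through $y$, other than the face $X$ of $y$, has larger dimension than $X$. So there is $\omega_y\in\mathcal P_b$ with

$$\omega_y(y)\ne0,\qquad \omega_y=0\ \text{ on all faces }\tilde X\ne X\text{ with }\dim\tilde X\le\dim X.\tag{4}$$

Let $\mathcal T_y$ be the tangent space at $y$ to the stratum of $y$. *Primes denote derivatives along this stratum.* Thus $G'(y)\in\mathcal T_y^*$. If $G'(y)=0$, then $G''(y)$ is a well-defined symmetric form, which we also regard as a map $\mathcal T_y\to\mathcal T_y^*$. For $W\subset Y$ put

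$$I_r(W)=\{G\in\mathcal P_r\mid G=0\text{ on }W\},\qquad I^{(2)}_r(W)=\{G\in I_r(W)\mid G'=0\text{ on }W\}.$$

We call $W$ *$r$-independent* if it is finite and every real function on $W$ is the restriction of an element of $\mathcal P_r$. Any set of at most $r+1$ points is $r$-independent.

We fix a linear space $\Theta$ of polynomial vector fields, acting as derivations, and an integer $\kappa\ge1$ such that

$$\{\theta(y)\mid\theta\in\Theta\}=\mathcal T_y\ \text{ for all }y\in Y,\qquad \Theta\,\mathcal P_r\subset\mathcal P_{r+\kappa}\ \text{ for all } r.\tag{5}$$

Unless stated otherwise, $\kappa=q\delta$ and $\Theta$ is spanned by the derivations

$$G\mapsto\Big(\prod_{j\notin J}v_j\Big)\det\frac{\partial\big(G,(v_j)_{j\in J}\big)}{\partial (y_i)_{i\in A}},\qquad J\subset Q,\quad A\subset\{1,\dots,m\},\quad |A|=|J|+1 .$$

Such a field annihilates $v_j$ for $j\in J$ and vanishes on $\{v_j=0\}$ for $j\notin J$, so it is tangent to all strata. By Cramer's rule, the fields belonging to $J$ span $\mathcal T_y$ at each $y\in Y_J$. Note that

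$$G'(y)=0\quad\Longrightarrow\quad(\theta G)(y)=0,\quad(\theta G)'(y)=G''(y)\theta(y).\tag{6}$$

### 2.3 Definable sets

*Definable* means globally subanalytic [6]. Semialgebraic sets and restrictions of analytic functions to compact boxes are definable, and so is every set obtained from these by a first order formula. We use the following standard facts.

- A definable set is a finite union of definable analytic manifolds. A definable subset of a definable manifold either has interior points or is a nowhere dense null set.
- A definable family of nonempty sets has a definable selection.
- A definable map on a definable manifold is analytic and of constant rank on some nonempty definable open subset.

To *shrink* a manifold means to replace it by a nonempty definable open subset. By shrinking, we can make a definable property hold everywhere or nowhere. We can also make a definable family of linear subspaces a smooth map of constant rank into a Grassmannian.

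## 3 Ridges of nonnegative functions

### 3.1 Ridges and the motion of zeros

Fix a regular index set $Y$ and a real analytic function $s_0$ on $\mathbb R^m$. If $s\in s_0+\mathcal P_d$ is nonnegative on $Y$, let $Z(s)$ be its zero set in $Y$. At each $y\in Z(s)$ we have $s'(y)=0$, and $s''(y)$ is positive semidefinite. A zero is *nondegenerate* if it is a nondegenerate maximizer of $-s$.

**Definition 3.1** A *ridge* is a nonempty definable analytic submanifold $S\subset s_0+\mathcal P_d$ of functions that are nonnegative on $Y$, whose tangent space at each $s\in S$ is $I_d(Z(s))$. A ridge is *degenerate* if each $s\in S$ has a degenerate zero. It is *critical* if $Z(s)$ is $(d-1)$-independent for no $s\in S$.

Ridges play the role of the active manifolds of [3,7]. The normal space of a ridge at $s$ is spanned by the evaluations $\mathrm{ev}_y\in\mathcal P_d^*$, $y\in Z(s)$. Shrinking preserves the codimension and all properties in Definition 3.1.

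**Lemma 3.2** *Let $S$ be a ridge and $W(s)\subset Z(s)$ a definable family. After shrinking $S$, every $y\in W(s)$, $s\in S$, extends to a smooth local selection of $W$ with values in the stratum of $y$.*

*Let $t\mapsto s(t)$ be a smooth curve in $S$ with $s(0)=s$, $\dot s(0)=G$ and $\ddot s(0)=K$. Let $y(t)$ be the selected zero of $s(t)$, and $\eta=\dot y(0)$. Then*

$$G'(y)=-s''(y)\eta,\qquad K(y)=s''(y)[\eta,\eta],\tag{7}$$

$$s''(y)\eta=0\quad\Longrightarrow\quad K'(y)\eta=0.\tag{8}$$

*Proof* Partition each set $\{(s,y)\mid s\in S,\ y\in W(s)\cap Y_J\}$ into finitely many definable manifolds. By Sard's theorem, the critical values of their projections to $S$ form a definable null set. Outside its closure the projections are submersions, and so they have local sections.

Put $R(t,\tau)=s(t)(y(\tau))\ge0$. Differentiating $s(t)'(y(t))=0$ gives the first identity in (7). Since $R$ attains its minimum on the diagonal, $R_t(t,t)=0$. Differentiating this gives $K(y)+G'(y)\eta=0$, which is the second identity.

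If $s''(y)\eta=0$, then $R_{tt}=K(y)$, $R_{t\tau}=G'(y)\eta$ and $R_{\tau\tau}=s''(y)[\eta,\eta]$ all vanish at the origin. As $R\ge0$, its cubic Taylor term vanishes too. In particular $R_{tt\tau}(0,0)=K'(y)\eta=0$. □

**Lemma 3.3** *Every degenerate ridge can be shrunk to a critical ridge. Every critical ridge has codimension at least $d+1$.*

*Proof* Suppose that a degenerate ridge $S$ cannot be shrunk to a critical one. Then we may assume that all $Z(s)$ are $(d-1)$-independent and that Lemma 3.2 applies to $Z$. Let $y\in Z(s)\cap Y_J$. Choose $\chi\in\mathcal P_{d-1}$ equal to one at $y$ and zero on the rest of $Z(s)$. Multiplying $\chi$ by affine functions that vanish at $y$, we obtain tangent vectors $G\in I_d(Z(s))$ with arbitrary gradient $\nabla G(y)\in\mathbb R^m$. By (7), $s''(y)$ is surjective, hence positive definite.

Now let $j\in J$ and take $\nabla G(y)=-\nabla v_j(y)$. Then $G'(y)=0$, so $\eta=0$. The multipliers in

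$$\nabla s(t)(y(t))+\sum_{i\in J}\gamma_i(t)\nabla v_i(y(t))=0$$

are smooth in $t$, and differentiation gives $\dot\gamma_j(0)=1$. Since $\gamma_j(t)\ge0$ for both signs of $t$, we get $\gamma_j(0)>0$. Thus all zeros of $s$ are nondegenerate, a contradiction.

On a critical ridge each $Z(s)$ contains $d+1$ points, and their evaluations on $\mathcal P_d$ are linearly independent. □

### 3.2 From optimization problems to ridges

For $(c,\xi)\in\mathbb R^n\times\mathcal P_d$, let $GSIP(c,\xi)$ be the problem with objective $f(x)+c^Tx$ and constraint function $g(x,y)-\xi(y)$. The *slack* at $x$ is the function $\xi-g(x,\cdot)$. By a ridge *at $x$* we mean a ridge for the index set $Y(x)$ and $s_0=-g(x,\cdot)$.

**Proposition 3.4**

*(a) If $GSIP(c,\xi)$ has a KKT point violating the Reduction Ansatz for a set of $(c,\xi)$ of positive measure, then at some $x\in U$ there is a degenerate ridge of codimension at most $n$.*

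*(b) If $GSIP(c,\xi)$ has a degenerate KKT point for a set of $(c,\xi)$ of positive measure, then at some $x\in U$ there is a critical ridge of codimension at most $n$.*

*Proof* Cover $U$ by countably many open boxes with compact closure in $U$. We may restrict $x$ to one of them, and then, since $Y$ is locally bounded, all sets below are definable. The set of parameters in question thus contains an open set $\Omega$.

On $\Omega$ select a KKT point $x(c,\xi)$ of the stated kind, together with distinct active indices $y^i(c,\xi)$ and multipliers $\mu_i(c,\xi)>0$, $i\le p$, as in (2). Shrink $\Omega$ so that the following hold.

- The number $p$ is constant and the selections are smooth.
- The maps $x(\cdot)$ and $\Psi(c,\xi)=(x(c,\xi),\xi)$ have constant rank.
- Each of the properties "the Reduction Ansatz holds" and "the active index set is $(d-1)$-independent" is true at all selected points or at none.
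- The set $\Sigma=\Psi(\Omega)$ is a manifold, and $\Psi:\Omega\to\Sigma$ is a submersion.

Let $r$ be the codimension of $\Sigma$ in $\mathbb R^n\times\mathcal P_d$. The fibers of $\Psi$ have dimension $r$, so $r\le n$.

Let $(x,\xi)\in\Sigma$, and let $y$ be any active index, with multiplier $\gamma$. By the implicit function theorem there is a smooth $\hat y(\hat x)\in Y(\hat x)$ with $\hat y(x)=y$ and the same active constraints as $y$. The function $(\hat x,\hat\xi)\mapsto g(\hat x,\hat y(\hat x))-\hat\xi(\hat y(\hat x))$ is nonpositive on $\Sigma$ and vanishes at $(x,\xi)$. Its derivative

$$a_y=(\nabla_x\mathcal L(x,y,\gamma),\,-\mathrm{ev}_y)$$

is therefore normal to $\Sigma$.

Along the fiber of $\Psi$ over $(x,\xi)$, the vector $-\nabla f(x)-c$ runs through an $r$-dimensional manifold. By (2) it stays in the span of the first components of the $a_y$. Consequently, the $a_y$ span the normal space of $\Sigma$, and the projection onto the first component is injective on that space.

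The projection $\Sigma\to\mathbb R^n$ has constant rank. Hence

$$S=\{\hat\xi-g(x,\cdot)\mid(x,\hat\xi)\in\Sigma\}$$

is a manifold, and its tangent space at $s$ consists of all $G$ with $a_y(0,G)=0$ for $y\in Z(s)$. So $S$ is a ridge of codimension at most $r$. Its elements are slacks at selected points, which proves (a).

In (b) we are done, using Lemma 3.3, unless both of the properties above hold on $\Omega$. Suppose they do. Then the $\mathrm{ev}_y$, and hence the $a_y$, are linearly independent. So there are exactly $r$ active indices, and their gradients $\nabla_x\mathcal L$ are linearly independent. Along a fiber of $\Psi$ the $y^i$ lie in a fixed finite set and are thus locally constant. Hence $p$ vectors span an $r$-dimensional space. This gives $p=r$, so all active indices have positive multipliers.

Let $A$ be the Hessian of the reduced Lagrangian and $B$ the matrix with columns $\nabla\varphi_i$. Differentiating the reduced KKT equations with respect to $c$ gives

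$$A\,D_cx+B\,D_c\mu=-I,\qquad B^TD_cx=0.$$

If $B^T\zeta=0$ and $A\zeta$ lies in the range of $B$, multiplying the first equation by $\zeta^T$ yields $\zeta=0$. The selected KKT points are therefore nondegenerate, contrary to their choice. □

### 3.3 From ridges to optimization problems

Fix a regular index set $Y$ and integers $d_f\ge2$, $d_g\ge1$. Let $\mathcal C(n,d)$ be the finite-dimensional space of standard problems on $U=\mathbb R^n$ with index set $Y$ in which

- $f$ is a polynomial of degree at most $d_f$, and
- $g$ is a polynomial of degree at most $d_g$ in $x$ and at most $d$ in $y$.

The slacks of these problems lie in $\mathcal P_d$, so we take $s_0=0$.

**Proposition 3.5** *Let $S\subset\mathcal P_d$ be a ridge of codimension $h\le n$. Then there is a nonempty open subset of $\mathcal C(n,d)$ in which every problem has a strict local minimizer that is a KKT point with slack in $S$. For $d_f=2$ and $d_g=1$, these problems are convex and the point is their unique global minimizer.*

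*Proof* Apply Lemma 3.2 to $Z$ and fix $\bar s\in S$. Choose $\bar y^1,\dots,\bar y^h\in Z(\bar s)$ whose evaluations form a basis of the normal space. Extend the corresponding selections $y^i(\cdot)$ smoothly to a neighborhood of $\bar s$ in $\mathcal P_d$. Describe $S$ locally by $\sigma=0$, where $D\sigma(\bar s)G=(G(\bar y^i))_{i\le h}$. With $\chi_i\in\mathcal P_d$ satisfying $\chi_i(\bar y^j)=\delta_{ij}$, put

$$\bar f(x)=\tfrac12\|x\|^2+\sum_{i\le h}x_i,\qquad\bar g(x,\cdot)=-\bar s-\sum_{i\le h}x_i\chi_i.$$

For data $(f,g)$ near $(\bar f,\bar g)$ write $s_x=-g(x,\cdot)$, and consider the system

$$\sigma(s_x)=0,\qquad\nabla f(x)+\sum_{i\le h}\mu_i\nabla_xg(x,y^i(s_x))=0.$$

For $(\bar f,\bar g)$ it has the solution $x=0$, $\mu=(1,\dots,1)$. If $(\dot x,\dot\mu)$ is in the kernel of its Jacobian there, the first equation gives $\dot x_i=0$ for $i\le h$. Then $s_x$ is stationary, and the second equation gives $\dot x=\sum_i\dot\mu_ie_i$. So the kernel is trivial.

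By the implicit function theorem, all nearby data admit a nearby solution, with $\mu>0$. Then $s_x\in S$, and $x$ is a KKT point. With $y^i=y^i(s_x)$ held fixed, the function $f+\sum_i\mu_ig(\cdot,y^i)$ is stationary at $x$ and has Hessian close to the identity. It is at most $f$ on $M$, with equality at $x$. The assertions follow. □

**Lemma 3.6** *Let $X$ be a face of positive dimension belonging to $J$. Let $w_1,w_2,\dots$ be finitely many real polynomials which, together with $v_j$, $j\in J$, have common zero set $X$. If*

$$\bar s=\sum_iw_i^2-\sum_{j\in J}v_j$$

*lies in $\mathcal P_d$, then there is a degenerate ridge in $\mathcal P_d$ of codimension $H_X(d)$ on which $Z(s)=X\cap Y$.*

*Proof* The function $\bar s$ is nonnegative on $Y$ with zero set $Z=X\cap Y$. Near a point of $Z$, use the active $v_j$ as part of a coordinate system. Then $Y$ is locally an orthant times a linear space, and $Z$ is its subset $\{v_j=0,\ j\in J\}$. So each $G\in I_d(Z)$ is locally bounded on $Y$ by a multiple of $\sum_{j\in J}|v_j|\le\bar s$. By compactness, $|G|\le\text{const}\cdot\bar s$ on $Y$.

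A small neighborhood of $\bar s$ in $\bar s+I_d(Z)$ therefore consists of nonnegative functions with zero set $Z$. It is a ridge of codimension $H_X(d)$, and it is degenerate because $Z$ is infinite. □

## 4 The genericity threshold

Let $\nu(Y,d)$ be the least codimension of a degenerate ridge in $\mathcal P_d$. It is well defined, since $\{0\}$ is such a ridge. With $b=2^q\delta^m$ and $\kappa=q\delta$, put

$$\tau=4mb(\kappa b+1),\qquad C=2b+\kappa\tau.$$

The constant $C$ depends only on $m$, $q$ and $\delta$.

**Theorem 4.1** *Let $Y$ be a regular index set with $v_j\in\mathcal P_\delta$.*

*(a) If $n<\nu(Y,d)$, the Reduction Ansatz holds at all KKT points of almost every problem in $\mathcal C(n,d)$.*

*(b) If $n\ge\nu(Y,d)$, every problem in some nonempty open subset of $\mathcal C(n,d)$ has a strict local minimizer that is a KKT point and violates the Reduction Ansatz.*

*(c) For $d\ge C$, with minima taken over the faces of positive dimension,*

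$$\min_X\frac{H_X(d-C)}{\dim X+1}\ \le\ \nu(Y,d)\ \le\ \min_XH_X(d).$$

*In particular, (1) holds.*

**Theorem 4.2** *Let Assumption 2.1 hold. Suppose that $d\ge n$, or that $d\ge C$ and*

$$(\dim X+1)\,n<H_X(d-C)\tag{9}$$

*for all faces $X$ of positive dimension of all $Y(x)$, $x\in U$. Then, for almost all $(c,\xi)\in\mathbb R^n\times\mathcal P_d$, every KKT point of $GSIP(c,\xi)$ is nondegenerate, so that Theorem 2.2 applies to it.*

*If all faces of positive dimension have dimension at least $k\ge1$, then (9) holds for $d\ge C+((m+1)!\,n)^{1/k}$.*

Both theorems rest on a lower bound for the codimension of critical ridges. We first remove as many zeros as possible and show that the remaining set is rigid.

**Proposition 4.3** *Let $S\subset s_0+\mathcal P_d$ be a ridge, let $\Theta$ and $\kappa\ge1$ satisfy (5), and let $d\ge\kappa$. After shrinking $S$, there is a definable family $W(s)\subset Z(s)$ such that for all $s\in S$:*

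*(W-I) The set $Z(s)\setminus W(s)$ is finite, and every function on it is the restriction of an element of $I^{(2)}_{d-1}(W(s))$.*

*(W-II) Every $F\in I^{(2)}_{d-\kappa}(W(s))$ satisfies $F''=0$ on $W(s)$.*

*Proof* Consider all pairs of a shrunken ridge and a definable family $W$ for which (W-I) holds and $|Z\setminus W|$ is constant. The choice $W=Z$ is admissible, and always $|Z\setminus W|\le\dim\mathcal P_{d-1}$. Take a pair for which $|Z\setminus W|$ is maximal.

If (W-II) holds on a nonempty open set, we are done. Otherwise shrink $S$ so that (W-II) fails everywhere, Lemma 3.2 applies to $W$, and $I^{(2)}_{d-\kappa}(W(s))$ depends smoothly on $s$. We will remove one more point from $W$.

By (W-I), each $G\in I_d(W)$ can be corrected on $Z\setminus W$ without changing $G'$ on $W$. Thus

$$\Lambda:=\{G'|_W\mid G\in I_d(W)\}=\{G'|_W\mid G\text{ is tangent to }S\text{ at }s\}.\tag{10}$$

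By (7) it follows that

$$G'(y)\in\operatorname{range}s''(y)\qquad\text{for all }G\in I_d(W),\ y\in W.\tag{11}$$

*Step 1. For each $s\in S$ there are $y^*\in W$ and $P\in I_{d-1}(W)$ with $P'(y^*)\ne0$ and $P'=0$ on $W\setminus\{y^*\}$.*

Choose $F\in I^{(2)}_{d-\kappa}(W)$ such that $F''$ does not vanish on all of $W$. For $\theta\in\Theta$, (6) gives $\theta F\in I_d(W)$ and $(\theta F)'=F''\theta$ on $W$. By (5) and (11), the range of $F''(y)$ lies in that of $s''(y)$ for all $y\in W$. By symmetry, $\ker s''(y)\subset\ker F''(y)$. Hence

$$A_y\big(s''(y)\eta\big)=F''(y)\eta$$

defines an endomorphism $A_y$ of $\operatorname{range}s''(y)$. It is self-adjoint for

$$\langle s''(y)\eta,\,s''(y)\zeta\rangle_y=s''(y)[\eta,\zeta],$$

which is an inner product because $s''(y)$ is positive semidefinite. For $\lambda\in\Lambda$ put $(A\lambda)(y)=A_y\lambda(y)$. We claim that

$$A\lambda=P'|_W\quad\text{for some }P\in I_{d-1}(W).\tag{12}$$

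By (10), $\lambda=G'|_W$, where $G=\dot s(0)$ for a curve $s(t)$ in $S$ through $s$. Extend $F$ to a smooth family $F_t\in I^{(2)}_{d-\kappa}(W(s(t)))$, and let $P\in\mathcal P_{d-\kappa}$ be its derivative at $t=0$. Let $y\in W$ move as in Lemma 3.2. Differentiating $F_t(y(t))=0$ and $F_t'(y(t))=0$ gives $P(y)=0$ and, by (7),

$$P'(y)=-F''(y)\eta=A_yG'(y).$$

This proves (12).

For $u\in\mathcal P_1$ we have $uP\in I_d(W)$ and $(uP)'=uP'$ on $W$. So all operators $uA$, $u\in\mathcal P_1$, map $\Lambda$ into itself, and they commute. Since $\Lambda$ is finite-dimensional, its elements are determined by their values on some finite subset of $W$. Summing $\langle\cdot,\cdot\rangle_y$ over that subset gives an inner product on $\Lambda$ for which all $uA$ are self-adjoint. These operators therefore have a common eigenbasis.

Moreover, $A\ne0$ on $\Lambda$. Indeed, for suitable $\theta$ and $y$, the element $\lambda=(\theta F)'|_W$ has the nonzero value $\lambda(y)=F''(y)\theta(y)$. This value lies in the range of $A_y$, on which the self-adjoint map $A_y$ is injective.

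Hence there is $\lambda\ne0$ with $A\lambda=\alpha\lambda$, $\alpha\ne0$, and $y_iA\lambda=\beta_i\lambda$ for $i=1,\dots,m$. Wherever $\lambda(y)\ne0$ we have $y_i=\beta_i/\alpha$, so $\lambda$ is supported at a single point $y^*$. Now (12) completes Step 1.

*Step 2. The point $y^*$ can be removed.*

Select $y^*(s)$ definably, and put

$$W^-(s)=W(s)\setminus\{y^*(s)\},\qquad N(s)=\{F\in\mathcal P_d+\mathbb Rs_0\mid F=0\text{ on }W^-(s)\}.$$

Shrink $S$ so that $y^*(\cdot)$ is smooth with values in one stratum, Lemma 3.2 applies to $W^-$, and $N$ is a smooth map of constant rank into a Grassmannian.

Fix $s\in S$ and take $P$ from Step 1. By (10) there is a tangent vector $G$ with $G'=P'$ on $W$. Choose a curve $s(t)$ in $S$ through $s$ with $\dot s(0)=G$. Put $K=\ddot s(0)$, and let $\eta_y$ be the velocity of $y\in W$. By (7),

$$s''(y)\eta_y=0\ \text{ for }y\in W^-,\qquad -P'(y^*)\eta_{y^*}=s''(y^*)[\eta_{y^*},\eta_{y^*}]>0.\tag{13}$$

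Again by (7), $K=0$ on $W^-$ and $K(y^*)>0$. This has two consequences.

First, $W^-(s)$ is the common zero set of $N(s)$ in $Y$. In fact, $N(s)$ contains $s$, the polynomials from (W-I), and $K$. As $s$ was arbitrary, $W^-$ is constant on the fibers of $N$.

Second, $N(s)=\mathbb Rs+I_d(W)+\mathbb RK$. It follows that

$$F'(y)\eta_y=0\qquad\text{for all }F\in N(s),\ y\in W^-.$$

For $F=s$ this is clear. For $F\in I_d(W)$ it follows from (11) and (13), and for $F=K$ it is (8).

Now let $F_t\in N(s(t))$ be any smooth family. Differentiating $F_t(y(t))=0$ shows that its derivative at $t=0$ vanishes on $W^-$, and so lies in $N(s)$. This means $DN(s)G=0$. By the constant rank theorem, $G$ is tangent to the fiber of $N$ through $s$. We may thus choose the curve $s(t)$ inside that fiber, so that $W^-(s(t))=W^-(s)$.

Then $P\in I^{(2)}_{d-1}(W^-(s(t)))$, while $P(y^*(s(t)))\ne0$ for small $t\ne0$ by (13). The polynomials from (W-I) for $W(s(t))$ vanish at $y^*(s(t))$. Together with $P$, they show that $W^-$ satisfies (W-I) at $s(t)$.

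The definable set on which $W^-$ satisfies (W-I) is therefore dense in $S$, so it has interior points. This contradicts the maximality of $|Z\setminus W|$. □

Next we show that a set with property (W-II) must be large.

**Proposition 4.4** *Let $d\ge C$, and let $W\subset Y$ satisfy (W-II) with $\kappa=q\delta$. Suppose that $I_d(W)$ has codimension at most $h$ in $\mathcal P_d$. Let $X$ have maximal dimension $l$ among the faces of the points of $W$. If $l\ge1$, then $(l+1)h\ge H_X(d-C)$.*

*Proof* By (6) and (W-II), $\Theta$ maps $I^{(2)}_r(W)$ into $I^{(2)}_{r+\kappa}(W)$ whenever $r\le d-\kappa$. By (5), $\Theta$ contains a local frame of each stratum at each point. Iterating, we find for $r\le d$:

$$\text{every }F\in I_r^{(2)}(W)\text{ vanishes along the stratum to order}>\frac{d-r}{\kappa}\text{ at each point of }W.\tag{14}$$

Let $W_X$ be the set of points of $W$ whose face is $X$. Let $\omega$ be the polynomial (4) for one of them. It vanishes on $W\setminus W_X$ but not identically on $X$. Choose a finite set $E\subset W_X$ with $I_d(E)=I_d(W_X)$ and $I^{(2)}_d(E)=I^{(2)}_d(W_X)$.

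Generic fields $\theta_1,\dots,\theta_l\in\Theta$ form a basis of $\mathcal T_y$ for all $y\in E$. For $F\in\mathcal P_{d-C}$, the requirements

$$F,\ \theta_1F,\ \dots,\ \theta_lF\in I_d(W)$$

amount to at most $(l+1)h$ linear conditions, and they imply $F\in I^{(2)}_{d-C}(W_X)$.

Suppose that $(l+1)h<H_X(d-C)$. Then some such $F$ does not vanish identically on $X$. The same is true of $\omega^2F\in I^{(2)}_{d-\kappa\tau}(W)$, which by (14) vanishes to order greater than $\tau$ on $E$.

Let $\pi$ be the projection from Lemma A.1. That lemma yields a nonzero polynomial on $\mathbb C^l$ of degree at most $bd$ that vanishes to order at least $\tau$ on $\pi(E)$. By Lemma A.2, some nonzero polynomial $P$ with

$$\deg P\le\frac{lbd}{\tau}\le\frac{d}{4(\kappa b+1)}$$

vanishes on $\pi(E)$. As $\pi(E)$ is real, we may take $P$ real. Then $P\circ\pi$ vanishes on $W_X$ but not identically on $X$.

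The polynomial $\tilde F=(\omega\cdot P\circ\pi)^2$ thus lies in $I_r^{(2)}(W)$, where, since $d\ge C\ge4b(\kappa b+1)$,

$$r=\deg\tilde F\le2b+\frac d{2(\kappa b+1)}\le\frac d{\kappa b+1}.$$

By (14), its order at the points of $E$ exceeds $(d-r)/\kappa\ge br$. Lemma A.1 now gives a nonzero polynomial of degree at most $br$ with a zero of order greater than $br$. This is impossible. □

*Proof of Theorems 4.1 and 4.2* Let $S$ be a critical ridge of codimension $h$, let $d\ge C$, and take $W$ from Proposition 4.3. If $W(s)$ were $(d-1)$-independent, then by (W-I) so would be $Z(s)$. Hence

$$W(s)\text{ is not }(d-1)\text{-independent}.\tag{15}$$

There are at most $b\le d$ faces of dimension zero, so some point of $W(s)$ has a face of positive dimension. Proposition 4.4 gives

$$h\ \ge\ \min_{\dim X\ge1}\frac{H_X(d-C)}{\dim X+1}.\tag{16}$$

Under the hypotheses of Theorem 4.2, Lemma 3.3 or (16) excludes critical ridges of codimension at most $n$ at every $x\in U$. Proposition 3.4(b) then yields the first assertion of that theorem. For the last one, (3) gives, for $k\le l=\dim X\le m$,

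$$H_X(d-C)>\frac{(d-C)^l}{l!}\ge\frac{(m+1)!\,n}{l!}\ge(l+1)\,n.$$

The space $\mathcal C(n,d)$ is invariant under the perturbations $(c,\xi)$, so Theorem 4.1(a) follows from Proposition 3.4(a) and Fubini's theorem. Part (b) follows from Proposition 3.5. In part (c), the lower bound follows from Lemma 3.3 and (16). The upper bound follows from Lemma 3.6, since one can arrange $\deg\bar s\le\max\{\delta,2b\}\le C$. Finally, (3) gives (1). □

*Remark 4.5* All lower bounds for $\nu(Y,d)$ in this article, including those that give the exact values in Sect. 5, are proved for critical ridges. By Proposition 3.4(b) and Fubini's theorem, if $n$ is below one of them, all KKT points of almost every problem in $\mathcal C(n,d)$ are nondegenerate. At those which are local minimizers, Assumption 4.1 of [19] then holds.

## 5 Examples

### 5.1 Index sets with an edge

**Theorem 5.1** *Let $Y$ be a regular index set.*

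*(a) If the $v_j$ are affine, so that $Y$ is a simple polytope, then $\nu(Y,d)=d+1$ for all $d\ge1$.*

*(b) If $Y$ has a one-dimensional face, then $\nu(Y,d)=\min_{\dim X=1}H_X(d)$ for all sufficiently large $d$.*

*Proof* The upper bounds follow from Lemma 3.6. In (a) we apply it to the line through an edge, where no $w_i$ are needed. The lower bound in (a) is Lemma 3.3.

For (b), suppose that $S\subset\mathcal P_d$ is a critical ridge of codimension $h<\min_{\dim X=1}H_X(d)=O(d)$. Take $s$ and $W=W(s)$ from Proposition 4.3. For large $d$, Proposition 4.4 and (3) show that the faces of all points of $W$ have dimension at most one.

Let $X$ be a one-dimensional face, and let $W_X$ be the set of points of $W$ with face $X$. Since $h<H_X(d)$, the polynomial $s$ does not vanish identically on $X$. The points of $W_X$ are multiple zeros of $s|_X$, so $|W_X|\le d\deg X/2$ by Bézout's theorem. By Lemma A.3(i), $W_X$ is $(d-1-b)$-independent for large $d$.

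Multiplying by the polynomials (4), we obtain for each $y\in W_X$ an element of $\mathcal P_{d-1}$ that vanishes on $W\setminus\{y\}$ but not at $y$. The at most $b$ points of $W$ with zero-dimensional faces form a $(d-1)$-independent set. Hence $W$ is $(d-1)$-independent, contradicting (15). □

### 5.2 Balls

Let $B^m=\{y\in\mathbb R^m\mid\|y\|^2-1\le0\}$, $m\ge2$. By affine invariance, the following result also covers the ellipsoidal uncertainty sets of robust optimization. The Hilbert function of the sphere is

$$H(r)=\binom{m+r}m-\binom{m+r-2}m.$$

**Theorem 5.2**

*(a) For all $m\ge2$ and $d\ge2$,*

$$\frac{H(d-1)}{m+1}\le\nu(B^m,d)\le H(d).$$

*(b) For $d\ge24$,*

$$\nu(B^3,d)=\begin{cases}(d+1)^2,& d\text{ odd},\\ (d+1)^2-(d/2+1)^2,& d\text{ even}.\end{cases}$$

*Proof* (a) The upper bound is Lemma 3.6 with $\bar s=1-\|y\|^2$.

For the lower bound let $\Theta$ be spanned by $\theta_i=\partial_i-y_i\sum_jy_j\partial_j$, $i\le m$. Then (5) holds with $\kappa=1$. Let $S$ be a critical ridge of codimension $h$, and take $s$ and $W=W(s)$ from Proposition 4.3. As before (15) holds, so $W\ne\emptyset$.

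The operators $F\mapsto\theta_iF+(d-1)y_iF$ preserve $\mathcal P_{d-1}$. By (W-II) and (6) they also preserve $I^{(2)}_{d-1}(W)$. If an element of this space has finite order along the stratum at $y\in W$, one of the operators lowers that order by one. Hence all its elements have infinite order at all points of $W$. They therefore vanish on the sphere, and they vanish identically if $W$ contains an interior point of the ball.

The space $I^{(2)}_{d-1}(W)$ is defined by the conditions $F,\theta_1F,\dots,\theta_mF\in I_d(W)$. Thus $(m+1)h\ge H(d-1)$, which proves (a). Moreover,

$$(m+1)h\ge\dim\mathcal P_{d-1}\quad\text{if }W\text{ contains an interior point}.\tag{17}$$

(b) Here $H(r)=(r+1)^2$. We work in the ring $\mathcal R=\mathbb R[y]/(\|y\|^2-1)$ described in Appendix A.2.

*Lower bound.* Let $S\subset\mathcal P_d$ be a critical ridge of codimension $h<(d+1)^2$. Take $W$ as in (a), shrink $S$ so that Lemma 3.2 applies to $W$, and fix $s\in S$. For $d\ge24$ we have

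$$\tfrac14\dim\mathcal P_{d-1}=\frac{d(d+1)(d+2)}{24}\ge(d+1)^2,$$

so $W$ lies in the sphere by (17). Since $h<H(d)$, the function $s$ is nonzero in $\mathcal R$.

Let $\rho$ be the product of those distinct prime factors of $s$ in $\mathcal R$ that have infinitely many real zeros. Each of them changes sign at a point where the other prime factors do not vanish, so it has even multiplicity. Hence $s=\rho^2w$ in $\mathcal R$, with $a=\deg\rho$ and $\deg w\le d-2a$.

Let $\Gamma$ be the real zero set of $\rho$, and let $E$ be the finite set of the other zeros of $s$ on the sphere. If $2a<d$, then $E$ is $(d-2a-1)$-independent by Lemma A.3(ii). In particular $a\ge1$, since otherwise $W\subset E$ would contradict (15).

Suppose that $2a<d$. Homogenize $\rho$ and $w$ to forms of the positive degrees $a$ and $d-2a$. They have a common zero $\zeta$ on the complex projective quadric, and $\zeta\notin E$. Multiplying interpolation polynomials for $E$ by linear forms that vanish at $\zeta$, we see that $E\cup\{\zeta\}$ imposes independent conditions on complex forms of every degree at least $d-2a$. So there is a form $u$ of degree $d-a$ that vanishes on $E$ but not at $\zeta$. Passing to its real or imaginary part, we may take $u$ real.

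Now $\rho u\in I_d(W)$. By (10), which uses only (W-I), there is a curve in $S$ through $s$ whose velocity $G$ satisfies $G'=u\rho'$ on $W\cap\Gamma$. Let $K\in\mathcal P_d$ be its acceleration. All but finitely many points of $\Gamma$ lie in $W$ and have $\rho'\ne0$. At these points $s''=2w\,\rho'\otimes\rho'$, and (7) gives

$$u=-2w\,\rho'\eta,\qquad K=2w\,(\rho'\eta)^2,\qquad\text{hence}\qquad u^2=2wK.$$

So $\rho$ divides $u^2-2wK$ in $\mathcal R$. The corresponding form of degree $2d-2a$ then vanishes on the projective curve $\rho=0$. Evaluating it at $\zeta$ gives $u(\zeta)=0$, a contradiction.

Thus $d=2a$ is even. The polynomials that vanish on $\Gamma$ are the multiples of $\rho$ in $\mathcal R$, so $h\ge(d+1)^2-(a+1)^2$.

*Upper bound.* For odd $d$ use (a). For $d=2a$ put $\rho_0=\prod_{i\le a}(y_1-t_i)$ with distinct $t_i\in(-1,1)$, and consider

$$\Phi(\rho,w)=\rho^2+(1-\|y\|^2)w$$

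for $(\rho,w)\in\mathcal P_a\times\mathcal P_{d-2}$ near $(\rho_0,1)$. This function is nonnegative on $B^3$, and its zero set is the zero set $\Gamma$ of $\rho$ on the sphere.

On every great circle through $\pm e_1$, the polynomial $\rho$ has $2a$ simple zeros, which is the largest possible number. Hence $\rho$ has degree $a$ in $\mathcal R$, and each of its prime factors is simple and has infinitely many real zeros. It follows that

$$I_d(\Gamma)=\rho\,\mathcal P_a+(1-\|y\|^2)\mathcal P_{d-2}=\operatorname{range}D\Phi(\rho,w).$$

This space has the constant codimension $(d+1)^2-(a+1)^2$. By the constant rank theorem, the image of a small ball under $\Phi$ is a degenerate ridge of that codimension. □

### 5.3 Failure of CD-regularity

Beyond the threshold, CD-regularity itself can fail on an open set of problems, whatever number $p$ is used in $T$.

*Example 5.3* Let $Y=B^2$, $d\ge2$ and $n\ge2d+1$. Apply Proposition 3.5 to the ridge of Lemma 3.6 for the circle. We obtain an open set of problems with a local minimizer $x$ whose active index set is the circle. The partial derivatives $\partial_{x_i}g(x,\cdot)$ span the trigonometric polynomials of degree at most $d$. So (2) determines the functional $\ell=\sum_i\mu_i\mathrm{ev}_{y^i}$ on this space of dimension $2d+1$. By construction, $\ell$ has a representation with positive weights at $2d+1$ distinct points.

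Let $z$ be any zero of $T$ with first component $x$. At least $d+1$ of its multipliers $\mu_i$ are positive. Otherwise $\ell$ would annihilate $\prod_{\mu_i>0}(1-y^Ty^i)$, which is nonnegative on the circle and has at most $d$ zeros there.

Move the corresponding $y^i$ along the circle, together with their $\gamma^i$, and vary their $\mu_i$. This gives at least $2d+2$ parameters. Only the first block of $T$ changes, and it depends only on $\sum_i\mu_i\mathrm{ev}_{y^i}$. Hence there is a curve $z(t)$ through $z$ with $\dot z(0)\ne0$ and $T(z(t))=O(t^2)$. By Clarke's inverse function theorem [5], $T$ is not CD-regular at $z$.

## 6 Final remarks

For $k\ge2$ the two sides of (1) differ by the factor $k+1$, and we have closed this gap only for the three-dimensional ball. Theorem 5.2(b) shows that $\nu(Y,d)/d^k$ need not converge, so (1) cannot in general be replaced by an asymptotic formula with a single constant. We do not know the best constant in the lower bound.

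All degenerate ridges constructed here have infinite zero sets. It remains open whether the Reduction Ansatz can fail on an open set of polynomial problems at KKT points with finitely many active indices.

Finally, we have assumed the lower level linear independence constraint qualification, which perturbations of $f$ and $g$ cannot influence. Without it, one would also perturb the $v_j$ and ask for a degree threshold for the Symmetric Reduction Ansatz of [8].

## Appendix A

### A.1 Multiple zeros

**Lemma A.1** *Let $X\subset\mathbb C^m$ be an irreducible variety of dimension $l\ge1$, and let $E$ be a finite set of smooth points of $X$. There is a real linear map $\pi$ from $X$ onto $\mathbb C^l$ with the following property. For each polynomial $F$ that does not vanish identically on $X$, there is a nonzero polynomial on $\mathbb C^l$ of degree at most $\deg X\cdot\deg F$ whose order at $\pi(y)$, for each $y\in E$, is at least the order of $F|_X$ at $y$.*

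*Proof* A generic linear map $\pi$, which may be chosen real, is finite of degree $\deg X$ on $X$. It satisfies $\|y\|\le\text{const}\cdot(1+\|\pi y\|)$ on $X$ and is locally biholomorphic at the points of $E$. The norm

$$w\mapsto\prod_{y\in X\cap\pi^{-1}(w)}F(y),$$

with fibers counted with multiplicity, is a nonzero polynomial. The growth estimate bounds its degree. Near $\pi(y)$, $y\in E$, one factor is $F|_X$ in local coordinates and the others are bounded. This gives the assertion on the order. □

**Lemma A.2** (Waldschmidt [21], Skoda [17]) *Let $E\subset\mathbb C^l$ be finite. If a nonzero polynomial of degree at most $D$ vanishes to order at least $\tau\ge1$ at every point of $E$, then some nonzero polynomial of degree at most $lD/\tau$ vanishes on $E$.*

### A.2 Independent conditions

We use the following classical facts about $\mathcal R=\mathbb R[y_1,y_2,y_3]/(\|y\|^2-1)$. This ring is factorial, and coprime elements have finitely many common zeros. The degree of an element, that is, the least degree of a representative, is additive. The complex projective closure $\bar X$ of the sphere is a smooth quadric with canonical bundle $\mathcal O(-2)$, and the sections of $\mathcal O(j)$ are the restrictions of forms of degree $j$. An element of degree $r\ge1$ defines a curve in $|\mathcal O(r)|$ with no component at infinity. This curve is reduced if the element is squarefree.

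**Lemma A.3**

*(i) For each irreducible affine curve $X$ there is $r_0$ such that, for $r\ge r_0$, every set of at most $(r-r_0)\deg X$ smooth real points of $X$ is $r$-independent.*

*(ii) If $w\in\mathcal R$ is nonzero and has degree at most $r$, where $r\ge1$, then its isolated zeros on the real sphere form an $(r-1)$-independent set.*

*Proof* (i) On the projective closure of $X$, all line bundles of sufficiently large degree have $H^1=0$ by the Riemann–Roch theorem. Apply this to $\mathcal O(r)$ twisted down by the given points. For large $r$, all sections of $\mathcal O(r)$ come from polynomials, by Serre's vanishing theorem. Taking real parts gives real interpolants.

(ii) Constants have no zeros, so we may assume that $w$ is squarefree of degree exactly $r$. Its isolated real zeros are singular points of the reduced curve $D\subset\bar X$ that it defines. Let $\iota:\tilde D\to D$ be the normalization. The adjoint ideal $\mathrm{adj}(D)$ vanishes exactly at the singular points of $D$, and there is an exact sequence [12, Sect. 9.3.E]

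$$0\to\mathcal O(-2)\to\mathcal O(r-2)\otimes\mathrm{adj}(D)\to\iota_*K_{\tilde D}\to0,$$

where $K_{\tilde D}$ is the canonical bundle of $\tilde D$. After twisting by $\mathcal O(1)$, both outer terms have $H^1=0$. Hence $H^1(\mathcal O(r-1)\otimes\mathrm{adj}(D))=0$, and the singular points of $D$ impose independent conditions on forms of degree $r-1$. □
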